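# The Number of Support Points of Maximin Designs for Poisson Count Data with Gamma Block Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider first order regression in the Poisson-Gamma model on the nonnegative orthant. The nominal intercept is fixed, and the nominal vector of negative slopes is specified only up to a factor in $[1,R]$. We show that, as $R\to\infty$, the support of every standardized maximin $D$-optimal approximate design has between $(1/(2\pi^2)+o(1))(\ln R)^2$ and $(1/\pi^2+o(1))(\ln R)^2$ different distances from the origin. On one half of the logarithmic range the counting law is determined exactly: for fixed $0<\sigma\le 1/2$ the number of distances of at least $R^{-\sigma}$ is asymptotically $(\sigma\ln R)^2/\pi^2$. The same holds for the Poisson model and for $D_s$-optimality for the slopes. The exact constant for the total number remains open.

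## 1 Introduction

Repeated counts on one statistical unit are usually dependent, and a Gamma distributed block effect is a tractable way to describe this. Locally $D$-optimal designs for multiple regression were found by Russell et al. (2009) for the Poisson model and by Schmidt and Schwabe (2018) for the Poisson-Gamma model. These designs are minimally supported, but they depend on the unknown slopes. Schmidt and Schwabe therefore proposed to study standardized maximin designs (cf. Müller, 1995), and Schmidt (2023) derived such designs in particular cases.

Robust designs need more support points as the uncertainty increases. This was observed numerically by Chaloner and Larntz (1989) for Bayesian designs. Braess and Dette (2007) proved for a large class of models that the number of support points is unbounded. Their comparison of efficiencies gives no upper bound and does not determine the order of growth.

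A related question concerns the capacity-achieving input of the Gaussian channel with amplitude constraint $A$. Abbott and Machta (2019) predicted $A^{4/3}$ mass points by treating the input as a lattice with slowly changing frequency. Lower bounds are due to Wang et al. (2026) and Firdaus et al. (2026), and asymptotic counts are given in the preprints arXiv:2612.08808 and arXiv:2612.10235. We take two ideas from this literature: the local frequency, and the principle that a nearly constant mixture must have many atoms.

Here we determine the order of growth for the Poisson-Gamma model, with constants that differ by a factor of two. The main difficulty is the upper bound. Several parameters are estimated, so the determinant is nonlinear in the design, and total positivity does not count its zeros sharply enough. We show instead that the slack in the optimality conditions can decay only at a discrete set of exponential rates. Total positivity is then needed only at one end of the parameter range, where it selects the rate.

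Section 2 introduces the model and the criterion, and Section 3 states the main result. Section 4 describes the local structure of the designs and derives the result from it. Most proofs are given in the Appendix.

## 2 The model and the maximin criterion

Each unit has a block effect $\Theta$ with a known Gamma distribution with shape $a$ and rate $b$. Given $\Theta$, its $m$ responses are independent and Poisson distributed with means $\Theta\exp(\boldsymbol f(\boldsymbol x)^T\boldsymbol\beta)$, where $\boldsymbol f(\boldsymbol x)=(1,\boldsymbol x^T)^T$ and $\boldsymbol x\in[0,\infty)^k$. All units receive the same approximate design $\xi$, which is a probability measure on $[0,\infty)^k$. All $k+1$ parameters are estimated.

The design is to be robust over
$$\boldsymbol\beta=(\beta_0,-\theta,\dots,-\theta)^T,\qquad 1\le\theta\le R.$$
After rescaling the covariates this covers any fixed direction of negative slopes. For $k=1$ it covers every compact interval of negative slopes.

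Let $|\boldsymbol x|=x_1+\dots+x_k$. By Theorem 4.1 of Schmidt and Schwabe (2018), the determinant of the information matrix is proportional to
$$\Psi(\xi,\theta)=\frac{\det\int e^{-\theta|\boldsymbol x|}\boldsymbol f\boldsymbol f^T\,d\xi}{1-\tau+\tau\int e^{-\theta|\boldsymbol x|}\,d\xi},\qquad \tau=\frac{me^{\beta_0}}{b+me^{\beta_0}}.$$
We allow every $\tau\in[0,1]$. The value $\tau=0$ gives $D$-optimality in the Poisson model, and $\tau=1$ gives $D_s$-optimality for the slopes in both models. By scaling, $\sup_\xi\Psi(\xi,\theta)$ is proportional to $\theta^{-2k}$. Hence a *standardized maximin design* maximizes $\min_\theta\theta^{2k}\Psi(\xi,\theta)$.

We use the logarithmic scales
$$L=\ln R,\qquad t=\ln\theta,\qquad s=-\ln|\boldsymbol x|\in(-\infty,\infty].$$
Let $\nu$ be the distribution of $s$ under $\xi$, and define
$$K_j(r)=e^{jr-e^r},\quad K=K_2,\quad M_j(t)=\int K_j(t-s)\,d\nu(s),\quad g(M)=\Big(\tau+\frac{1-\tau}M\Big)^{1/k}.$$
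Then $M_0'=-M_1$ and $M_1'=M_1-M_2$. With $\hat f(\zeta)=\int f(r)e^{-i\zeta r}dr$ we have $\hat K(\zeta)=\Gamma(2-i\zeta)$.

**Lemma 2.1.** Standardized maximin designs exist and are supported on the coordinate axes. For each of them, $\nu$ maximizes
$$\min_{0\le t\le L}\Phi(t),\qquad \Phi=M_2^{k-1}\,(M_2-M_1^2/M_0)\,g(M_0)^{-k}.$$

Denote the maximal value by $\gamma^k$, and put $y=\gamma g(M_0)$. Let $h=h(M_0,M_1)$ be the positive root of $h^{k-1}(h-M_1^2/M_0)=y^k$. Then
$$U:=M_2-h\ge0\quad\text{on }[0,L].$$
We write $q_0=-\partial h/\partial M_0$ and $q_1=\partial h/\partial M_1$, regarded as functions of $t$.

**Lemma 2.2.** The measure $\nu$ has finite support. There is a finitely supported positive measure $\lambda$ on $\{t\in[0,L]:U(t)=0\}$ such that
$$V(s):=1-\int\big(K_2(t-s)-q_1(t)K_1(t-s)+q_0(t)K_0(t-s)\big)\,d\lambda(t)\ge0$$
for all $s\le\infty$, with equality on the support of $\nu$. Moreover,
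$$V(s)=\int K(t-s)\,\big(p(t)\,dt-d\lambda(t)\big),\tag{2.1}$$
where
$$P(t)=1-\int_{t'\le t}q_0\,d\lambda(t')\ge0,\qquad p(t)=P(t)+\int_{t'\le t}e^{t'-t}(q_0+q_1)\,d\lambda(t').$$

We also use the *linear problem* of maximizing $\min_{[0,L]}M_2$. If $\gamma$ denotes its value, Lemma 2.2 holds for it with $h=y=\gamma$, $q_0=q_1=0$ and $p=P=1$.

## 3 The number of support points

The *levels* of a design are the distinct positive values of $|\boldsymbol x|$ on its support. Let $S_R$ be their number, and let $S_R(\sigma)$ be the number of levels of at least $R^{-\sigma}$. A maximin design has between $S_R$ and $kS_R+1$ support points.

**Theorem 3.1.** Fix $k\ge1$ and $\tau\in[0,1]$. For any choice of standardized maximin designs,
$$\frac1{2\pi^2}\le\liminf_{R\to\infty}\frac{S_R}{(\ln R)^2}\le\limsup_{R\to\infty}\frac{S_R}{(\ln R)^2}\le\frac1{\pi^2}.$$
For every fixed $0<\sigma\le1/2$,
$$\lim_{R\to\infty}\frac{S_R(\sigma)}{(\ln R)^2}=\frac{\sigma^2}{\pi^2}.$$

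Thus the $i$-th largest level is $\exp(-(\pi+o(1))\sqrt i)$ whenever $i/(\ln R)^2$ tends to a limit in $(0,1/(4\pi^2))$. This law depends neither on the block effect nor on the number of covariates. Clustering of this form is familiar from rational approximation (cf. Trefethen et al., 2021).

**Remark 3.2.** For the Poisson model the theorem also holds if the slopes $-e^{t_i}$ vary independently in $[-R,-1]$. If $\nu$ is spread equally over the axes, the standardized determinant is proportional to
$$\prod_iM_2(t_i)\cdot\frac1k\sum_i\big(M_0-M_1^2/M_2\big)(t_i)\ \ge\ \prod_i\Phi(t_i)^{1/k}.$$
So the cube and its diagonal have the same maximin value, and every maximin design for the cube is maximin for the diagonal.

## 4 Local structure of maximin designs

Near $t=0$ the problem has the following limit. A *half-line solution* is a pair of positive measures $(\nu,\lambda)$ on $\mathbb R$, with uniformly bounded masses on unit intervals, such that:

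- $\lambda$ is supported in $[0,\infty)$;
- $U=K*\nu-1$ is nonnegative on $[0,\infty)$ and vanishes on the support of $\lambda$;
- $V(s)=1-\int K(t-s)\,d\lambda(t)$ is nonnegative and vanishes on the support of $\nu$.

For half-line solutions we set $L=L'=\infty$ and $y=h=p=P=1$. For maximin designs we set $L'=L-0.7\ln L$. In both cases the local size of the slack is
$$E(s)=\frac1{P(s\wedge L')}\int_{s-1}^{s+1}V .$$

The statements below concern sequences of maximin designs with $L\to\infty$, or a fixed half-line solution, together with sequences of points. A point $t$ is *interior* if $t\to\infty$ and $L'-t\to\infty$. "Near" a set means on each of its neighbourhoods of fixed width. The sequences are arbitrary, so the statements are uniform. We pass to subsequences where needed, and maximum points are understood up to a factor of 2.

**Lemma 4.1.**

(i) For maximin designs, $\lambda([t,t+1])+p(t)\lesssim P(t\wedge L')$ for all $t$. Uniformly in $t\le L'$,
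$$P\ge L^{-C},\qquad M_1\lesssim y,\qquad y/M_0\to0,$$
and the ratios $p(t)/P(t)$, $P(t+1)/P(t)$ and $y(t+1)/y(t)$ tend to 1.

(ii) The pairs $(\nu/\gamma,\lambda)$ are vaguely relatively compact, and their limit points are half-line solutions. The same is true in the linear problem.

(iii) At interior points, $\nu(t+\cdot)/y(t)$ and $\lambda(t+\cdot)/P(t)$ tend vaguely to Lebesgue measure, and $E(t)\to0$.

In particular, $E$ is bounded, and $\nu([s,s+1])\lesssim y(t)e^{|s-t|}$ for $t\le L'$ and all $s$. Furthermore $V\ge1/2$ on $(-\infty,-C]$, and $V$ is holomorphic and uniformly bounded in each strip $|\operatorname{Im}s|\le\pi/(2+2\delta)$. The Green function of this strip, restricted to the real line, is
$$\mathcal G_\delta(r)=\ln\coth\big((1+\delta)|r|/2\big),\qquad \int\mathcal G_\delta=\frac{\pi^2}{2+2\delta}.$$
The real zeros $s_i$ of $V$ have multiplicity at least two, so
$$2\sum_i\mathcal G_\delta(s-s_i)\le\ln\big(C_\delta/V(s)\big).\tag{4.1}$$

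Let $\omega\to\infty$. We call a quantity *$\omega$-small* if it is at most $e^{-(\pi/2-o(1))\omega}$. We call $\nu$ or $\lambda$ *$\omega$-regular at $t$* if its normalized translate $\mu$ from Lemma 4.1 (iii) satisfies
$$\int\chi T\,d\mu-\int\chi T\,dr=o(\|T\|_1)$$
for all $\chi\in C_c^\infty$ and $\delta>0$, uniformly over $T\in L^1$ with spectrum in $[-(1-\delta)\omega,(1-\delta)\omega]$.

**Lemma 4.2.** Suppose that all points involved are interior.

(i) If $E$ is $\omega$-small near $[t-\ln\omega,t]$, then $\lambda$ is $\omega$-regular at $t$.

(ii) If $\lambda$ is $\omega$-regular at $t$, then $U/y$ is $\omega$-small near $t$.

(iii) If $U/y$ is $\omega$-small near $[s,s+\ln\omega]$, then $\nu$ is $\omega$-regular at $s$.

(iv) An $\omega$-regular $\mu$ has at least $(1-o(1))|I|\omega/(2\pi)$ atoms in every fixed interval $I$. Subintervals of length $1/\omega$ have mass $O(1/\omega)$.

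The next theorem is the central step.

**Theorem 4.3.** Let $s^*\to\infty$, and suppose that
$$E(s)\lesssim E(s^*)e^{C|s-s^*|}\quad\text{for all }s\le s_1.\tag{4.2}$$
Assume one of the following:

(a) $s_1=\infty$, and $s^*\le(1-\varepsilon)L$ for a fixed $\varepsilon>0$;

(b) $L$ is finite, $s^*\le s_1\le L-1.9\ln L$, and $L^{-1}\ln E(s_1)\to-\infty$.

Then $s_1-s^*\to\infty$. Along a subsequence, $V(s^*+\cdot)/\int_{s^*-1}^{s^*+1}V$ converges vaguely to a nonzero finite sum
$$\sum_{j\in\mathbb Z}c_je^{2js}\ge0\qquad\text{with}\qquad\sum_{j\in\mathbb Z}(-1)^jc_je^{2js}\le0 .$$

**Corollary 4.4.** Fix $\varepsilon>0$.

(i) For $0<\alpha<2$ we have $E(s)\lesssim e^{-\alpha s}+e^{-\alpha(T-s)}$, uniformly in $s$ and in $T\le(1-\varepsilon)L$.

(ii) Suppose that
$$\sup_{s\le T}e^{\alpha s}E(s)\to\infty\quad\text{for every }\alpha>2\text{ and every sequence }T\to\infty.\tag{4.3}$$
If $T_0\to\infty$ and $T_0\le T_1\le(1-\varepsilon)L$, then $V$ has at most $(1+o(1))T_1^2/\pi^2$ distinct zeros in $[T_0,T_1]$.

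**Theorem 4.5.** Every half-line solution satisfies (4.3).

**Proof of Theorem 3.1.** The levels correspond to the finite atoms of $\nu$.

For the lower bounds let $\varepsilon L\le s\le(1-2\varepsilon)L$. By Corollary 4.4 (i) and Lemma 4.2, $\nu$ is $\omega$-regular at $s$ for
$$\omega=\frac{2\alpha}\pi\min\{s,(1-\varepsilon)L-s\}.$$
We sum the density $\omega/(2\pi)$ over unit intervals and let $\alpha\uparrow2$ and $\varepsilon\downarrow0$. This gives both lower bounds.

By Lemma 4.1 (ii) and Theorem 4.5, the maximin designs satisfy (4.3). So for $\sigma<1$ there are at most $(\sigma^2/\pi^2+o(1))L^2$ atoms in $[\varepsilon L,\sigma L]$. It remains to show that $O(\varepsilon L^2)+o(L^2)$ atoms lie outside $[\varepsilon L,(1-\varepsilon)L]$.

We claim that $E(s)\ge e^{-CL}$ for $s\le L-1.9\ln L$. Otherwise there are points $s_1$ in this range with $L^{-1}\ln E(s_1)\to-\infty$, and $s_1\to\infty$ by Lemma 4.1 (ii). Let $s^*$ maximize $e^{3s}E(s)$ over $s\le s_1$. By (4.3) the maximum tends to infinity, so $s^*\to\infty$. Theorem 4.3 (b) yields a nonzero sum of even exponentials which is $O(e^{-3s})$ on all of $\mathbb R$. This is impossible. By the claim and (4.1), each unit interval in $[-C,L-1.9\ln L]$ contains $O(L)$ atoms.

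Finally, regard $V$ as a function of $x=e^{-s}$. For $0\le z\le1/4$,
$$\frac{d^2}{dz^2}\big[(z^2-q_1z+q_0)e^{-z}\big]=\big(2-4z+z^2+q_1(2-z)+q_0\big)e^{-z}\ge e^{-1/4}.$$
So $V$ is nonnegative and strictly concave on $[0,1/(4R)]$, and it has no zero in the interior of this interval. At $x=1/(8R)$ we have $V\gtrsim\int e^{2(t-L)}d\lambda\ge L^{-C}$ by Lemma 4.1. Apply (4.1) at this point with $\delta=0.01$. It shows that there are $O(L^{1.92}\ln L)$ atoms with $s\ge L-1.9\ln L$. ∎

## 5 Discussion

A locally optimal design uses one level, whereas a maximin design uses a number of levels of order $(\ln R)^2$. The growth comes from the optimality conditions being satisfied with exponential accuracy in the interior of the range, which forces a fine support. It does not mean that designs with fewer points must be inefficient.

The factor of two in Theorem 3.1 comes from the end $\theta=R$. At $\theta=1$ the limiting problem is linear, and its decay rate is exactly 2. At $\theta=R$ we only use the lower bound on the rate from Corollary 4.4. We conjecture that the rate is 2 there as well, so that $S_R\sim(\ln R)^2/(2\pi^2)$. Slopes which vary independently in the presence of a block effect, and blocks with integer replications, are not treated here.

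## A Appendix

**Proof of Lemma 2.1.** Averaging $\xi$ over permutations of the coordinates preserves $\nu$ and the denominator of $\Psi$. It does not decrease the determinant. For a symmetric design put $c=\theta^2\int x_1x_2e^{-\theta|\boldsymbol x|}d\xi\ge0$, with $c=0$ if $k=1$. Its standardized numerator is
$$(M_2/k-kc)^{k-1}(M_0M_2-M_1^2)/k.$$
Hence $\theta^{2k}\Psi\le k^{-k}\Phi$, and equality is attained by spreading $\nu$ equally over the axes. If $\Phi>0$, equality requires $c=0$.

A maximizing $\nu$ exists on the compact space $[-\infty,\infty]$. It has no mass at $-\infty$, since removing such mass and renormalizing increases $\Phi$. ∎

**Proof of Lemma 2.2.** Write $h=H(y,z)$ with $z=M_1^2/M_0$, and put $r=M_1/M_0$. Implicit differentiation gives $y\le H\le y+z$, $0<H_z\le1$ and $0<H_y\le k$. Since $k|g'|\le g/M_0$, we obtain
$$0\le q_1\le2r,\qquad q_1^2/4\le q_0\le r^2+y/M_0.\tag{A.1}$$
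So the integrand in $V$ is nonnegative.

The function $U$ is analytic and negative near $-\infty$, so it has finitely many zeros in $[0,L]$. At each of them, the derivative of $\Phi$ towards another measure $\nu'$ is a positive multiple of
$$\int(K_2-q_1K_1+q_0K_0)\,d(\nu'-\nu).$$
By optimality and the minimax theorem, some convex combination of these derivatives is nonpositive for all $\nu'$. After scaling, this gives $\lambda$ (cf. Dette et al., 2007).

As a function of $x=e^{-s}$, $V$ is analytic on $[0,\infty)$ and tends to 1. So it has finitely many zeros. The inequality $V(\infty)\ge0$ gives $P\ge0$. Formula (2.1) follows from
$$K_1(r)=\int_r^\infty e^{r-r'}K(r')\,dr',\qquad K_0(r)=\int_r^\infty K_1(r')\,dr'.\qquad∎$$

**Proof of Lemma 4.1.** *The value.* Put $d=L-t$ and $\Lambda(M)=\int_0^M1/g$. Then $M/(2g)\le\Lambda\le M/g$. Since $y$ is nondecreasing, on $[0,L]$ we have
$$M_1(t)=\int_t^\infty e^{t-t'}M_2(t')\,dt'\ge y(t)(1-e^{-d}).$$
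Integrating $-\frac{d}{dt}\Lambda(M_0)=M_1/g$ gives
$$\gamma(d-1)\le\Lambda(M_0(t))\le\Lambda(1)-\gamma(t-1).\tag{A.2}$$

For a competitor let $l=\sqrt L$ and $\gamma'=\Lambda(1)/(L+3l)$. Define its survival function $F$ on $[-l,L+l]$ by $\Lambda(F(s))=\gamma'(L+2l-s)$, and put the remaining mass at $\infty$. Both $F$ and its density $\gamma'g(F)$ have logarithmic derivatives of modulus at most $1/l$. So on $[0,L]$ its moments $M_0$, $M_1$, $M_2$ equal $F$, $\gamma'g(F)$, $\gamma'g(F)$ up to factors $1+O(1/l)$. Therefore $\gamma\ge\gamma'(1-C/l)$. With (A.2) this gives $\gamma L\to\Lambda(1)$ and
$$d-1\le M_0/y\lesssim d+\sqrt L\quad\text{on }[0,L].\tag{A.3}$$

*The coefficients.* At an atom $t$ of $\lambda$,
$$\int(e^{t-s}-r)^2K_0(t-s)\,d\nu(s)=M_2-M_1^2/M_0\le y .$$
Splitting at $e^{t-s}=r/2$ and using (A.3), we obtain
$$y(t)(d/2-1)\le M_0(t+d/2)\le4y(t)/r^2+\exp(-e^{d/2}r/2).$$
For $d\ge(\ln L)/10$ and large $L$ this forces $r\le5/\sqrt d$. At these atoms $q_1=o(1)$ and $q_0\lesssim1/d$ by (A.1).

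*The measure $\lambda$.* Add the inequalities $V(s)\ge0$ and $V(s-\ln2)\ge0$. The sum of the two integrands is

- nonnegative for all $t$,
- bounded below by a positive constant for $s<t\le s+1$,
- at least $2q_0-C(q_0+q_1)e^{t-s}$ for $t\le s$.

Hence $\lambda((s,s+1])\lesssim p(s)$. For $s\le s'\le s+1\le L-(\ln L)/10$ it follows that
$$(p-P)(s')\le e^{s-s'}(p-P)(s)+o(1)p(s),\qquad P(s)-P(s')\lesssim p(s)/(L-s).$$
Induction from the left gives $p/P\to1$ and $P(s+1)/P(s)=1-O(1/(L-s))$ in this range, and thus $P\ge L^{-C}$. For $s\ge L'$, (A.1) and the Cauchy-Schwarz inequality give
$$p(s')\le e^{s-s'}p(s)+2P(L')+C\sqrt{p(s)P(L')},$$
so $p\lesssim P(L')$ there.

*The measure $\nu$.* At an atom $s\le L-(\ln L)/8$ of $\nu$, (2.1) gives $\int K(t-s)\,d\lambda=(1+o(1))P(s)$. By the bounds on $\lambda$, there is an atom $t$ of $\lambda$ with $|t-s|\le C$. At this atom $M_2\le y+rM_1$. The masses $\nu_j=\nu([j,j+1))$ in this range therefore satisfy
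$$\nu_j\le Cy(j+C)+o(1)\sum_ie^{-|i-j|}\nu_i .$$
With $L_1=L-(\ln L)/8+C$, iteration yields
$$M_1(j)\lesssim\sum_{i\le L_1}e^{-0.98|i-j|}y(i)+e^{-0.98(L_1-j)}M_0(j).$$
By (A.3) and monotonicity, every $y(i)$ in the sum is $o(M_0(j))$. So $M_1/M_0\to0$ and $y(t+1)/y(t)\to1$ up to $L-(\ln L)/7$. Inserting this again gives
$$M_1\lesssim y+e^{-0.98(d-(\ln L)/7)}M_0,$$
which is $O(y)$ for $t\le L'$ by (A.3). This proves (i).

On bounded sets $y/\gamma\to1$, $h/y\to1$ and $p\to1$, which gives (ii). In the linear problem, $V\ge0$ bounds $\lambda$ on unit intervals. Every atom of $\nu$ is within distance $C$ of an atom of $\lambda$, where $M_2=\gamma$. This bounds $\nu/\gamma$, so (ii) holds there too.

*Interior limits.* A limit $(\nu,\lambda)$ in (iii) satisfies the conditions for a half-line solution with $[0,\infty)$ replaced by $\mathbb R$. Put $\nu_\circ=\nu-ds$ and $\lambda_\circ=\lambda-dt$. Let $\chi\ge0$ be a smooth cutoff equal to 1 near 0. The complementarity conditions give
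$$\int\chi(t/N)(U+V)\,dt=\iint\big(\chi(s/N)-\chi(t/N)\big)K(t-s)\,d\nu_\circ(s)\,d\lambda_\circ(t).$$
The right side equals
$$-\frac1N\int\chi'(t/N)\,\big((rK)*\nu_\circ\big)(t)\,d\lambda_\circ(t)+O(1/N),$$
which is bounded. So $U=K*\nu_\circ$ is integrable and, being uniformly continuous, tends to 0 at $\pm\infty$. Since $\hat K$ has no real zeros, Wiener's Tauberian theorem shows that $(rK)*\nu_\circ$ tends to 0 as well. Hence the right side tends to 0 and $U=V=0$. Wiener's theorem then gives $\nu_\circ=\lambda_\circ=0$. ∎

We collect two tools for the next proofs.

*Local linearization.* Let $t$ be interior and $A$ fixed. By Lemma 4.1, $U/y(t)$ is holomorphic and bounded on the rectangle $|\operatorname{Re}z-t|\le A$, $|\operatorname{Im}z|\le\pi/2-\delta$. Solve
$$\tilde M_0'=-\tilde M_1,\qquad \tilde M_1'=\tilde M_1-h(\tilde M_0,\tilde M_1)$$
with the initial values $M_0(t)$ and $M_1(t)$. After dividing the components by $M_0(t)$ and $y(t)$, this system tends to $X'=0$, $Y'=Y-1$. So $f=h(\tilde M_0,\tilde M_1)/y(t)$ is holomorphic on the disc $|z-t|\le 2A$ and tends to 1 there. The gradient of $h$ is $o(1)$ by (A.1). Gronwall's inequality gives
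$$M_2=y(t)f+U+o(1)\int_{t-A}^{t+A}U\quad\text{on }[t-A,t+A].\tag{A.4}$$
For half-line solutions this is trivial.

*Filters.* For $\psi\in C_c^\infty$ with inverse Fourier transform $\check\psi$, and a large constant $B$, put
$$\varphi_w(r)=w\check\psi(wr)e^{-wr^2/B}.$$
Its Fourier transform is $\psi(\cdot/w)$ convolved with a normal density of variance $2w/B$. Suppose that $\psi=0$ on $(-c,c)$, and that $F$ is holomorphic with $|F|\le1$ on $|\operatorname{Re}z|\le A$, $|\operatorname{Im}z|\le b'$. Shifting the contour for the positive and negative frequencies separately gives
$$\Big|\int_{-A}^A\varphi_wF\Big|\lesssim w\,e^{b'^2w/B}\big(e^{-cb'w}+e^{-A^2w/B}\big).\tag{A.5}$$
If instead $\psi=1$ near 0, then $w\partial_w\varphi_w$ is a filter of the same form. Its function $\psi$ is $-\zeta\psi'+\psi''/(Bw)$, which vanishes near 0.

**Proof of Lemma 4.2.** For (iv) take the Fejér kernel centred at an atom, with value 1 at the centre and integral $2\pi/((1-\delta)\omega)$. Regularity shows that every atom has mass at most $(2\pi+o(1))/\omega$, while $\mu(I)\to|I|$. The same kernel bounds the mass of short intervals.

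For (ii), the atoms of $\lambda$ are zeros of $U$ of multiplicity at least two. Apply the analogue of (4.1) to $U/y(t)$ in the rectangle above, and use (iv). As $A\to\infty$ and $\delta\to0$, the Green function tends to $\mathcal G_0$. This gives
$$\ln(U/y)\le-2\cdot\frac{\omega}{2\pi}\cdot\frac{\pi^2}2\,(1-o(1)).$$

For (iii) first let $\psi$ be supported in $[c,1-\delta]$, and put $\hat\kappa=\hat\varphi_w/\Gamma(2+i\zeta)$. Then
$$\int\varphi_w(s'-s)\,d\nu(s')=\int\kappa(t-s)M_2(t)\,dt .$$
Stirling's formula gives the following bounds for large $w$, with $r$ real:
$$|\kappa(r)|\le e^{((1-\delta)\pi/2+C/B)w},\qquad |\kappa(r+icB/2)|\le e^{-(c^2B/4-C)w},$$
$$|\kappa(r+ib')|\le e^{-w|r-\ln w|+C_Bw}\quad(0\le b'\le B).$$
For the last bound, move the $\zeta$-integral to $\operatorname{Im}\zeta=\pm w$.

Choose first $B$ and then $A$ large, and use (A.4) at $t=s+\ln w$. The range $|t-s-\ln w|>A$ contributes $O(e^{-w})y(s)$. So does $f$, by a shift of the contour to height $cB/2$. For $w\le\omega$ the terms with $U$ contribute $O(e^{-\delta\omega})y(s)$. Negative frequencies are treated in the same way.

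Now let $\psi$ be even, supported in $(-1,1)$ and equal to 1 on $[-1+\delta/2,1-\delta/2]$. Integrate the preceding estimate for $w\partial_w\varphi_w$ from a large fixed $w_0$ to $\omega$, and use Lemma 4.1 (iii) at $w_0$. This gives $\varphi_\omega*\mu\to1$ locally uniformly. For $T$ as in the definition of regularity, $\chi T-\varphi_\omega*(\chi T)$ is $O(\omega^{-\infty})\|T\|_1$ and has Gaussian tails. Regularity follows.

Part (i) is the reflected argument applied to $\lambda-p\,dt$, with (2.1) in place of (A.4). ∎

**Lemma A.1.** Let $\mu$ be $\omega$-regular. Let $f\ge0$ be bounded in $L^1_{\rm loc}$ and vanish on the support of $\mu$. Suppose that $f$ is holomorphic with $|f|\le e^{(\pi/2+o(1))\omega}$ on every fixed compact subset of $|\operatorname{Im}z|<\pi/2$. Let $\chi,\chi_1\in C_c^\infty$, where $\chi_1\ge0$ equals 1 on a neighbourhood of the support of $\chi$. Let $\mathcal M$ be the Fourier multiplier with symbol $\psi(\zeta/\omega)$, where $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$. Then
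$$\int\chi\,\mathcal M(\chi_1f)\,d\mu=-\frac{\psi(1)+\psi(-1)}2\int\chi f\,dr+o(1).$$

**Proof.** Fix a small $\delta>0$. Apply (A.5) to $w\partial_w\varphi_w$, with $b'$ close to $\pi/2$, and integrate over $w\ge(1+\delta/3)\omega$. This shows that $\chi_1f$ differs by $O(\omega^{-\infty})(1+r^2)^{-2}$ from a function with spectrum in $[-(1+\delta)\omega,(1+\delta)\omega]$. Adding a band-limited function of size $O(\omega^{-\infty})$ makes the latter nonnegative.

By the Fejér-Riesz-Akhiezer theorem (Boas, 1954, Section 7.5) it equals $|G|^2$, where $G$ is bounded in $L^2$ and has spectrum in $|\zeta|\le(1+\delta)\omega/2$. On the support of $\mu$ we have $G=O(\omega^{-\infty})$.

Write $G=G_-+G_0+G_+$, where $G_0$ is the part with $|\zeta|\le(1-3\delta)\omega/2$. Regularity applied to $T=G\overline{G_0}$ gives $\|G_0\|_2\to0$. Therefore
$$\mathcal M|G|^2=\psi(1)G_+\overline{G_-}+\psi(-1)G_-\overline{G_+}+O(\delta)+o(1)\quad\text{in }L^1 .$$
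By Lemma 4.2 (iv) and the Plancherel-Pólya inequality, the errors are equally small in $L^1_{\rm loc}(\mu)$. For the same reason $G_++G_-\to0$ in $L^2_{\rm loc}(\mu)$.

The functions $|G_\pm|^2$ have spectrum in $[-2\delta\omega,2\delta\omega]$. So regularity gives, for both signs,
$$\int\chi G_+\overline{G_-}\,d\mu=-\int\chi|G_\pm|^2\,d\mu+o(1)=-\int\chi|G_\pm|^2\,dr+o(1),$$
and likewise for the conjugate product. The integrals $\int\chi|G_\pm|^2\,dr$ add up to $\int\chi f\,dr+o(1)$. Let $\delta\to0$. ∎

**Proof of Theorem 4.3.** Put $\omega=(2/\pi)\ln(1/E(s^*))$ and $t^*=s^*+\ln\omega$. By Lemma 4.1, $\omega\to\infty$. Using (4.2) at a point where $V\ge1/2$ gives $\omega\lesssim s^*$. We call a normalized quantity *negligible* if it is $O(e^{-10\omega})$.

*Step 1: truncation.* In case (a) put $\lambda_\circ=\lambda-p\,dt$, $W=V$ and $t_1=\infty$.

In case (b) choose $\Omega\le L^{1.1}$ with $\Omega/L\to\infty$ and $E(s_1)\le e^{-\Omega}$. By the two-constants theorem, $|V|/P(s_1)\le e^{-c\Omega}$ on every fixed compact subset of the strip around $s_1$, with $c$ depending on the subset. In particular $s_1-s^*\to\infty$.

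Put $x_1=e^{-s_1}$, and multiply $\lambda-p\,dt$ by the cutoff
$$\phi_N(\theta)=e^{-\theta x_1}\sum_{j<N}(\theta x_1)^j/j!\,.$$
This cutoff is $1-O(e^{-cN})$ for $\theta x_1\le N/2$, and $O(e^{-cN})$ for $\theta x_1\ge2N$. In (2.1) it replaces $V(x)/x^2$ by the Taylor polynomial of this function of degree $N-1$, centred at $x+x_1$ and evaluated at $x$. Use Cauchy's estimate with radius $(x+x_1)/2$, separately for $x\ge7x_1$ and $x\le7x_1$. For $N\le c'\Omega$, with $c'$ small, the new transform is
$$V(s)\,1_{s\le s_1}+O(e^{-N})P(s\wedge s_1).\tag{A.6}$$

Let $N=\lceil\sqrt{\Omega\omega}\rceil$ and $t_1=s_1+\ln N$, which is an interior point. The proof of Lemma 4.2 (i) applies at all interior $t\le t_1+O(1)$ to the measure truncated at degree $\lfloor c'\Omega\rfloor$, because the cutoff is there exponentially close to 1. So in that lemma $V$ may be replaced by (A.6) at this degree. In particular, $\lambda$ is $N$-regular at $t_1$, and $U/y$ is negligible near $t_1$.

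Finally put $\lambda_\circ=\phi_N\cdot(\lambda-p\,dt)$ and $W(s)=-\int K(t-s)\,d\lambda_\circ(t)$.

*Step 2: recentring.* For a small fixed $\delta$, the set $I=\{t\le t_1+1:|t-t^*|\le\delta\omega\}$ consists of interior points. By (4.2) and Lemma 4.2, $\lambda$ is regular at each $t\in I$, with frequency $\omega-(2C/\pi)|t-t^*|\ge\omega/2$. The same holds for $\nu$ at $t-\ln\omega$, as long as this point is at most $s_1+O(1)$. Put
$$\mathcal E(t)=P(t)\int_{t-1}^{t+1}U+y(t-\ln\omega)\int_{t-\ln\omega-1}^{t-\ln\omega+1}|W|,\qquad \mathcal E^*=y(s^*)P(s^*)E(s^*).$$
The second term of $\mathcal E(t)$ is $O(\mathcal E^*e^{(C+1)|t-t^*|})$. By Lemma 4.2 (ii), the first term satisfies the same bound up to a factor $e^{o(\omega)}$.

Let $t_0$ maximize $\mathcal E(t)e^{-(C+2)|t-t^*|}$ on $I$, and put $s_0=t_0-\ln\omega$. Then $t_0-t^*=o(\omega)$ and $t_1-t_0\to\infty$. On $I$ we have $\mathcal E(t)\lesssim\mathcal E(t_0)e^{(C+2)|t-t_0|}$. So along a subsequence the functions
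$$\frac{P(t_0)\,U(t_0+\cdot)}{\mathcal E(t_0)},\qquad\frac{y(s_0)\,W(s_0+\cdot)}{\mathcal E(t_0)}$$
converge vaguely to positive measures $u$ and $v$. These have at most exponential growth and are not both zero.

Lemma A.1 applies to the first function. It applies to the second, up to a negligible error, if $s_1-s_0\to\infty$. Otherwise the second function tends to zero locally uniformly, and the conclusion of that lemma is trivial.

*Step 3: an identity between $u$ and $v$.* We show that
$$\int\chi\,du=-\int\chi(s-i\pi/2)\,dv(s)\quad\text{for }\chi(t)=e^{-(t-z)^2},\ z\in\mathbb C.\tag{A.7}$$
Translate both variables by $t_0$, so that $t_0=0$ and $s_0=-\ln\omega$. Let $\psi$ be supported in $(1/2,2)$ with $\psi(1)=1$. For a large fixed integer $\ell$, let $\Pi$ be the filter with symbol
$$\hat\varphi_\omega(\zeta)\prod_{j=2}^{\ell-1}\frac{j-i\zeta}{-i\omega}.$$
The product cancels the first poles of $\hat K$. We compute $J=\int\chi\,\Pi M_2\,d\lambda_\circ$ in two ways.

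First, the part of the integral outside $I$ is negligible, because of the Gaussian factor and the cutoff. For $t\in I$, (A.4) and (A.5) with large $B$ and $A$ show that
$$\Pi M_2(t)=\Pi U(t)+o(1)\int_{t-A}^{t+A}U$$
up to a negligible term. The integral of $\chi\,\Pi U$ against $p\,dt$ is $o(\mathcal E(t_0))$. Indeed, $p/P(t_0)\to1$ locally, and $\Pi$ annihilates fixed smooth functions in the limit. The integral against $\lambda$ is evaluated by Lemma A.1, and its tails are controlled by Lemma 4.2 (iv). Thus
$$J/\mathcal E(t_0)\to-\tfrac12\int\chi\,du .$$

Second, Fourier inversion in $t$ gives
$$\chi(t)(\Pi K)(t-s)=\int\kappa(s,s')K(t-s')\,ds',\qquad \kappa(s,s')=\frac1{2\pi}\int a(s,\zeta)e^{i\zeta(s'-s)}d\zeta,$$
where
$$a(s,\zeta)=\frac1{2\pi}\int\hat\chi(\eta)e^{i\eta s}\hat\varphi_\omega(\zeta-\eta)\frac{\Gamma(\ell-i\zeta+i\eta)}{(-i\omega)^{\ell-2}\,\Gamma(2-i\zeta)}\,d\eta .$$
Hence
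$$J=-\iint\kappa(s,s')W(s')\,ds'\,d\nu(s).$$

The integrand of $a$ is holomorphic for $|\operatorname{Im}\zeta|,|\operatorname{Im}\eta|\le\ell/3$, and $\hat\chi$ has Gaussian decay. For $\operatorname{Re}\zeta\in[\omega/4,4\omega]$, Stirling's formula shows that the Gamma quotient is asymptotic to $(\zeta/\omega)^{\ell-2}(-i\zeta)^{i\eta}$. It is dominated by $C|\omega^{i\eta}|e^{C|\eta|}$, together with its first two derivatives in $\zeta/\omega$. For the other $\zeta$ the integral is exponentially small in $\omega+|\zeta|$. Consequently,
$$a(s_0+s,\omega\zeta)\to\psi(\zeta)\,\zeta^{\ell-2}\,\chi(s+\ln\zeta-i\pi/2).$$
Shifting both contours and integrating by parts twice gives
$$|\kappa(s,s')|\lesssim e^{-\ell(|s-s_0|+|s-s'|)/3}\,\omega\,(1+\omega|s-s'|)^{-2}.$$
For bounded $s-s_0$ and $s'-s_0$, the kernel of the limiting symbol differs from $\kappa$ by $o(1)$ times this bound.

For large $\ell$ the tails of $J$ are uniformly small. Where $\nu$ is regular this follows from Lemma 4.2 (iv). Elsewhere at most a factor $\omega$ is lost, and there either $|s-s_0|\ge\delta\omega/2$ or $W$ is negligible. On compact sets we approximate the limiting symbol, with its $\zeta$-derivatives, by sums of products and apply Lemma A.1. This gives
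$$J/\mathcal E(t_0)\to\tfrac12\int\chi(s-i\pi/2)\,dv,$$
and (A.7) follows.

*Step 4: conclusion.* If $v=0$, then $u=0$ by (A.7), which was excluded. So $v\ne0$. By the bounds in Step 2 this forces $t_0-t^*=O(1)$ and $\mathcal E(t_0)\asymp\mathcal E^*$.

The entire function $F(z)=\int e^{-(s-z)^2}dv(s)$ grows at most exponentially in horizontal strips. By (A.7) and its complex conjugate,
$$F(z+i\pi/2)=F(z-i\pi/2)=-\int e^{-(t-z)^2}du(t).$$
So $F$ has period $i\pi$ and is a finite sum of the functions $e^{2jz}$. Therefore $v$ has a density $\sum c_je^{2js}$, and $u$ has the density $-\sum(-1)^jc_je^{2jt}\ge0$. A bounded translation and a rescaling complete the proof. ∎

**Proof of Corollary 4.4.** (i) Suppose that the maximal ratio of the two sides tends to infinity. Since $E$ is bounded, a maximum point satisfies $s^*\to\infty$ and $s^*\le T$. The limit in Theorem 4.3 (a) is then $O(e^{\alpha|s|})$, so it is a constant. The two sign conditions make this constant zero, a contradiction.

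(ii) Fix $2<\alpha<4$ and an odd integer $\alpha'\ge8/\varepsilon$. For $T\in[T_0,T_1]$ let $s^*$ maximize
$$E(s)\exp\big(\alpha(s\wedge T)-\alpha'(s-T)_+\big).$$
The maximum tends to infinity by (4.3). So $s^*\to\infty$, $s^*\le(1-\varepsilon/2)L$ and $E(s^*)\ge e^{-\alpha T}$.

If $|s^*-T|\to\infty$, the limit in Theorem 4.3 (a) is $O(e^{-\alpha s})$ or $O(e^{\alpha's})$ on all of $\mathbb R$, which is impossible. So $s^*-T$ is bounded. The limit is analytic and nonzero, and $P(T)=e^{-o(T)}$. Hence, for every fixed $\delta>0$, the interval $[T,T+\delta]$ contains a point with $V\ge e^{-(\alpha+o(1))T}$.

Sum (4.1) over one such point in each of the consecutive intervals of length $\delta$. The number of zeros in $[T_0,T_1]$ is then at most $(1+o_\delta(1)+o(1))\,\alpha T_1^2/(2\pi^2)$. Let $\delta\downarrow0$ and $\alpha\downarrow2$. ∎

Theorem 4.5 is proved by comparing the linear problem with explicit lattices. We use Descartes' rule: the Laplace transform of a signed measure has at most as many real zeros, counted with multiplicity, as the measure has sign changes. For a positive measure $\mu$ on $(0,\infty)$ put
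$$F_\mu(\theta)=\int e^{-\theta x}d\mu(x)-\theta^{-2}.$$
This is the Laplace transform of $\mu-x\,dx$. The next lemma is a variant of classical Markov-Krein theory.

**Lemma A.2.** Let $\mu$ consist of $n$ atoms, and let $\mu'$ be discrete. Let $z_1\le\dots\le z_{2r}$ be zeros of $F_\mu$, and let $z_1'\le\dots\le z_{2r}'$ be zeros of $F_{\mu'}$, listed with multiplicity.

If $z_l\le z_l'$ for all $l$, then in every interval $(0,x]$ the measure $\mu$ has at most $n-r$ more atoms than $\mu'$. If $z_l\ge z_l'$ for all $l$, the same holds for the intervals $[x,\infty)$.

**Proof.** For every multiset $Z$ of $2r$ positive numbers there is a positive measure $G_Z$ with $r$ atoms such that $F_{G_Z}$ vanishes on $Z$. Indeed, the corresponding moments of $x\,dx$ form an interior point of the moment cone of a Chebyshev system of $2r$ functions on a sufficiently large compact interval. Such a point has a representation with $r$ interior atoms (Karlin and Studden, 1966, Chapter II).

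Any other positive measure with these moments has mass in each of the $r+1$ gaps of $G_Z$, because the difference has at least $2r$ sign changes. So it has at least as many support points as $G_Z$ in every half-line.

Now increase one element $z$ of $Z$ to $z'$, obtaining $Z'$. Let $Q_0$ be the monic polynomial with the $2r-1$ common zeros. The exponential sum $F_{G_{Z'}}-F_{G_Z}$ has at most $2r$ terms and is divisible by $Q_0$. So the atoms interlace, and the quotient has no real zeros.

The functions $F_{G_Z}$ and $F_{G_{Z'}}$ are negative near 0 and have no zeros beyond the prescribed ones. It follows that the quotient is positive on $(z,z')$, and hence for large $\theta$. So the smallest atom belongs to $G_{Z'}$. Thus increasing the zeros decreases all atoms.

Combining this monotonicity with the half-line property gives the assertion. ∎

For $D\to\infty$ and $\bar s=O(D)$ let $Q(s)=D^2q((s-\bar s)/D)$, where
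$$q(\infty)=0,\qquad q'(r)=\frac{2\,\big(1+\frac1{10}\tanh4.5r\big)}{1+e^{r/100}}.$$
Then $q'(0)=1$, $q''(0)=0.445$ and $q''\le0.46$.

**Lemma A.3.** There are an increasing function $Z$ with $Z(\infty)=0$ and a function $Y=Q-\frac{\pi^2}4Q''+o(1)$ with the following properties, uniformly in $c>0$. Here $j$ runs through the integers below $-c$.

(i) If $Q(s_j)=j+c$, the function $\sum_jK(t-s_j)/Q'(s_j)-1$ of $t$ has zeros $z_j^-<z_j^+<z_{j+1}^-$. Those of size $O(D)$ satisfy $Z(z_j^\pm)=j+c+\frac38\pm\frac14+o(1)$.

(ii) If $Z(t_j)=j+c$, the function $\sum_jK(t_j-s)/Z'(t_j)-1$ of $s$ has zeros ordered in the same way. Those of size $O(D)$ satisfy $Y(z_j^\pm)=j+c-\frac38\pm\frac14+o(1)$.

**Proof.** The density $\rho=Q'$ is holomorphic in every fixed horizontal strip, and there $\rho'/\rho=O(1/D)$. On the real line,
$$\rho(s')\ge\rho(s)/2-|s-s'|/100.\tag{A.8}$$
Define
$$\tilde Q(t)=(Q+\rho)(s)\ \text{ for }\ t=s+\ln(2\pi\rho(s)),\qquad Z(t)=\operatorname{Re}\tilde Q(t+i\pi/2).$$
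Then $\tilde Q'(t)=\rho(s)$. Let $F(t)$ be the function in (i). We distinguish three ranges, with $\rho_0$ a large and $\rho_1$ a small constant.

*Dense range, $\rho(t)\ge\rho_0$.* By Poisson summation,
$$F(t)=2\operatorname{Re}\sum_{l\ge1}\int e^{2\pi il(Q(s)-c)}K(t-s)\,ds .$$
Let $s^\circ$ solve $s+\ln(2\pi\rho(s))=t+i\pi/2$, and put $w=2\pi\rho(s^\circ)$. Move all integrals to the segment $s^\circ+z$, with $z=r(1+i)$ and $-1\le r\le3$, continued by horizontal rays. On the segment,
$$2\pi iQ(s)-e^{t-s}=2\pi i\tilde Q(t+i\pi/2)+iw(z+e^{-z}-1)+O(|w||z|^2/D).$$
Here $\operatorname{Im}(z+e^{-z}-1)=r-e^{-r}\sin r\gtrsim r^2$. The exponential at the saddle has modulus $e^{-(\pi/2+o(1))|w|}$.

The left ray contributes $O(e^{-2|w|})$, because $e\sin1>2$. The right ray has height $3+\pi/2+o(1)$. By (A.8) and the decay of $K$, it also contributes $O(e^{-2|w|})$. The terms with $l\ge2$ are exponentially smaller than the first term. Laplace's method therefore gives, with a positive factor $C(t)$,
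$$F(t)=C(t)\big[\cos\big(2\pi(Z(t)-c)-3\pi/4\big)+O(\rho(t)^{-1/2})+o(1)\big].$$
This yields the stated positions of the zeros, once the intervals on which $F>0$ have been numbered correctly. For that purpose we follow them to the last atom.

*Intermediate range, $\rho_1\le\rho(t)\le\rho_0$.* Here $F(t)=F_{\rho(t)}(Q(t)-c)+o(1)$. The function $F_\rho$ belongs to the equally spaced lattice. It has period 1, mean zero and first Fourier coefficient $\Gamma(2-2\pi i\rho)$.

Descartes' rule for long truncations of this lattice shows that $F_\rho$ crosses each level at most twice per period. So $F_\rho$ has one positive arc per period, and this arc depends continuously on $\rho$. Integrate $F_\rho$ against the first order trigonometric polynomial with the same signs. This shows that the midpoint of the arc is within $1/4$ of a maximum of the first harmonic.

Thus $F$ has one positive and one negative interval for each integer value of
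$$Q(t)-c+\frac{1}{2\pi}\arg\Gamma(2-2\pi i\rho(t)),$$
where the argument is continuous and vanishes at $\rho=0$. For $\rho(t)$ near $\rho_0$, Stirling's formula shows that this phase is close to $Z(t)-c-3/8$. So the numbering agrees with that in the dense range.

*Sparse range, $\rho(t)\le\rho_1$.* Here $F>0$ at each atom. At a point between two atoms with $Q-c\in\mathbb Z+1/2$, we have $\rho\gtrsim1/D$, and the nearest atom has distance $\gtrsim1/\rho$. So $F<0$ there. Also $F\to-1$ beyond the last atom. At $\rho=\rho_1$ the argument of the Gamma function is close to 0, so the numbering again agrees. This proves (i).

For (ii) apply the same argument to $-Z(-\,\cdot\,)$, whose density has the properties used above. This gives $Y(s)=\operatorname{Re}Z^\flat(s+i\pi/2)$, where
$$Z^\flat(s)=(Z-Z')(t)\ \text{ for }\ s=t-\ln(2\pi Z'(t)).$$
The operation $\flat$ maps $\tilde Q$ to $Q$. Taylor's formula gives $Z=\tilde Q-\frac{\pi^2}8\tilde Q''+o(1)$, and $\tilde Q''(t)=Q''(s)+o(1)$. Hence $Z^\flat=Q-\frac{\pi^2}8Q''+o(1)$ and $Y=Q-\frac{\pi^2}4Q''+o(1)$. ∎

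**Proof of Theorem 4.5.** *Step 1: failure of (4.3) forces many atoms.* Suppose that a half-line solution has $E\lesssim e^{-\alpha s}$ for some $\alpha>2$. Fix $2<\alpha'<\min\{\alpha,4\}$ and maximize
$$E(s)/(e^{-5.5s}+\delta e^{-\alpha's}).$$
If the maximum were unbounded as $\delta\downarrow0$, Theorem 4.3 (a) would give a nonzero limit which is $O(e^{-5.5s}+e^{-\alpha's})$. This limit would be a multiple of $e^{-4s}$, which the sign conditions exclude. So $E\lesssim e^{-5.5s}$.

By Lemma 4.2, both $\nu$ and $\lambda$ then have at least $(5.5/(2\pi^2)-o(1))s^2$ atoms below $s$. This exceeds $0.275s^2$ for large $s$.

*Step 2: limits of the linear problem satisfy (4.3).* Suppose that some limit does not. Fix a large $D_0$ and then a large $L$. The solution of the linear problem has at least $0.27s^2$ atoms of $\nu$, and of $\lambda$, below each $s\in[C,D_0^2]$, where $C$ does not depend on $D_0$.

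Number the atoms of $\nu$ as $s_{-n}<\dots<s_{-1}$ and those of $\lambda$ as $t_{-n'}<\dots<t_{-1}$. Put $\mu=x^2\nu/\gamma$ in the variable $x=e^{-s}$, and $\mu^*=\theta^2\lambda$ in the variable $\theta=e^t$. Then $U=\gamma\theta^2F_\mu$ and $V=-x^2F_{\mu^*}$. So $V$ has the $n$ pairs of zeros $(s_j,s_j)$, and $U$ has the $n'-1$ pairs $(t_{j-1},t_j)$. By Descartes' rule the numbers
$$\delta_1=n'-n,\qquad\delta_2=n-n'+1$$
are nonnegative. Their sum is 1.

Let $\bar s=s_{\bar j}$ maximize $s_j^2/4+D_0s_j-j$ over the atoms $s_j\le D_0^2$. By the bounds on the counts, $\bar s=O(D_0)$ and $\bar j+n=O(D_0^2)$. Define $Q$ with $D=D_0+\bar s/2$. Since $Q'(\bar s)=D$ and $Q''\le0.46$,
$$Q(s_j)-j\le Q(\bar s)-\bar j-0.02(s_j-\bar s)^2\quad\text{for }s_j\le D_0^2 .$$
For larger atoms the left side is much smaller than $Q(\bar s)-\bar j$, because $Q<0$ and $j+n\ge0.27D_0^4$.

Put $c_0=\max_j(Y(s_j)-j)$. Since $\frac{\pi^2}4Q''(\bar s)>1.09$, it follows for large $D_0$ that
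$$c_0\le Q(\bar s)-\bar j-1.09.\tag{A.9}$$
Moreover $c_0=n-O(D^2)$ is positive. All atoms $s_j$ and $t_j$ with $j\le-c_0+O(1)$ are of size $O(D)$.

Use the lattice in Lemma A.3 (ii) with $c=c_0+5/8+o(1)$. For each $j<-c$, the pair $(s_j,s_j)$ lies to the left of the pair $(z_j^-,z_j^+)$. Apply Lemma A.2 to $\mu^*$ with these pairs, so that the other $\lfloor c\rfloor$ pairs are discarded. It gives
$$Z(t_j)\le j+c_0+5/8+\delta_1+o(1)\quad\text{for all }j .$$

Now use the lattice in Lemma A.3 (i) with $c=c_0+\delta_1+o(1)$. For $j<-c$ the last inequality gives $t_{j-1}\le z_j^-$ and $t_j\le z_j^+$. Lemma A.2 applied to $\mu$ gives
$$Q(s_j)\le j+c_0+\delta_1+\delta_2+o(1)=j+c_0+1+o(1)\quad\text{for all }j .$$
For $j=\bar j$ this contradicts (A.9).

*Step 3: all half-line solutions.* Let $(\nu',\lambda')$ be a limit of the linear problem, with slacks $U'$ and $V'$. Let $(\nu,\lambda)$ be any half-line solution. By Corollary 4.4 (i), Lemma 4.2 and the two-constants theorem, $U,V,U',V'$ all decay exponentially at $+\infty$.

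For $z>0$ we have $e^{-\theta z}(\theta x)^2e^{-\theta x}=\big(\frac{x}{x+z}\big)^2\big(\theta(x+z)\big)^2e^{-\theta(x+z)}$. Regarding $V$ and $V'$ as functions of $x$, Fubini's theorem gives
$$\int e^{-\theta z}(U-U')\,d(\lambda-\lambda')+\int\Big(\frac x{x+z}\Big)^2(V-V')(x+z)\,d(\nu-\nu')=0 .$$
Let $z\downarrow0$. Dominated convergence and the complementarity conditions give
$$\int U\,d\lambda'+\int U'\,d\lambda+\int V\,d\nu'+\int V'\,d\nu=0 .$$
All four terms are nonnegative, so $V'$ vanishes on the support of $\nu$.

By Step 2 and Corollary 4.4 (ii), $V'$ has at most $(1+o(1))s^2/\pi^2$ distinct zeros below $s$. Since $1/\pi^2<0.275$, Step 1 shows that $(\nu,\lambda)$ satisfies (4.3). ∎
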